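\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Maximal Mean Excitation (Saturation Law) and Line Shapes for a Two Level Atom Driven by Fields in Arbitrary States of Finite Photon Flux}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all the time-averaged excitation line shapes of a two level atom driven by a field in an arbitrary quantum state of finite mean photon flux $\Phi$. The atom couples to one Markovian channel at a fixed rate $\kappa$, without loss or feedback, and averages are taken in the long time limit. The line shapes are exactly the convolutions of the natural Lorentzian with frequency densities that obey the flux bound and an exclusion rule. The largest mean excitation at given flux is then obtained from Love's integral equation, and is attained by a Fermi sea of photons. It falls short of $1/2$ by $\exp(-2\pi^2\Phi/\kappa)$, up to powers of $\Phi/\kappa$, whereas the best classical field leaves a gap of order $\kappa/\Phi$.
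\end{abstract}

\maketitle

\section{Background and Motivation}

In waveguide and circuit quantum electrodynamics a single atom can be coupled almost perfectly to a travelling field, and the field can be prepared in non-classical states. The state of the light is therefore something that one may design. Gough, James, Nurdin and Combes \cite{GJNC} derived master equations and quantum filters for systems driven by a single photon or by a superposition of coherent states. Their example was the excitation of a two level atom, and they proposed as an application the shaping of the input so as to make the absorption extremal.

For excitation at one instant the answer is known: a single photon with a rising exponential envelope excites the atom completely \cite{Stob}. Other envelopes and Fock states are compared in \cite{Wang,Bara,Rag}, and the optimal state for a multi-photon transition has been studied in the perturbative single mode regime \cite{Lindel}. Sustained excitation has been computed for particular non-classical sources \cite{GarPar,Kochan,Lopez}. For example, the light of an incoherently pumped two level emitter can hold a population of about $0.35$ \cite{Lopez}. We know of no earlier determination of the optimum over all states of the field. The difficulty is that the atom saturates. The photons then interact through it, and their number grows without bound with the duration of the experiment.

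In this article we find, for the long time average of the excited state population,
\begin{itemize}
\item[a)] all its possible dependences on the detuning of the atom, and
\item[b)] its largest possible value at a given photon flux.
\end{itemize}

The model is that of \cite{GJNC} with a detuning added:
\[
G=(S,L,H)=(I,\sqrt\kappa\,\sigma_-,\Delta\,\sigma_+\sigma_-).
\]
There is one field channel and no other control. We use units with $\kappa=1$. An \emph{experiment} consists of a duration $T$ and an initial density operator for ``atom''$\otimes$``field'', where the field is described on Fock space and may be correlated with the atom. Its \emph{flux} is the mean number of input photons in $[0,T]$, divided by $T$. Its \emph{line shape} is the mean excited state population
\[
\bar P(\Delta)=\frac1T\int_0^T\mathbb P_e(t)\,dt,
\]
regarded as a function of $\Delta$ with the initial state held fixed.

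For $0<\Phi<\infty$, let $\cM(\Phi)$ be the set of functions $m\ge0$ on the real line that have $\int m\le\Phi$ and satisfy, almost everywhere, the \emph{exclusion rule}
\begin{equation}
m(\omega)+\frac1\pi\int\frac{m(\omega')\,d\omega'}{1+(\omega-\omega')^2}\le\frac1{2\pi}.
\label{eq:excl}
\end{equation}
For such $m$ we put
\begin{equation}
p_m(\Delta)=\int\frac{m(\omega)\,d\omega}{(\Delta-\omega)^2+\frac14}.
\label{eq:pm}
\end{equation}

\begin{theorem}[Line shapes]\label{th:shape}
Let $0<\Phi<\infty$.

(i) Take any sequence of experiments with $T\to\infty$ whose fluxes have upper limit at most $\Phi$. There are a subsequence and an $m\in\cM(\Phi)$ such that $\bar P(\Delta)\to p_m(\Delta)$ along the subsequence, for every $\Delta$.

(ii) Conversely, there are constants $T_0$ and $c$, depending only on $\Phi$, with the following property. For each $m\in\cM(\Phi)$ and $T\ge T_0$ there is a pure state of $\lfloor T\int m\rfloor$ photons in $[0,T]$ for which
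\[
|\bar P(\Delta)-p_m(\Delta)|\le c/T
\]
for every $\Delta$ and every initial state of the atom.
\end{theorem}

Let $P_{\max}(\Phi)$ be the supremum of $\limsup\bar P(0)$ over the sequences in (i). For $\Omega>0$, let $m_\Omega$ vanish outside $[-\Omega,\Omega]$ and solve Love's equation \cite{Love,Gaudin}
\begin{equation}
m_\Omega(\omega)+\frac1\pi\int_{-\Omega}^{\Omega}\frac{m_\Omega(\omega')\,d\omega'}{1+(\omega-\omega')^2}=\frac1{2\pi},\qquad|\omega|\le\Omega .
\label{eq:love}
\end{equation}

\begin{theorem}[Saturation law]\label{th:sat}
For each $0<\Phi<\infty$ there is exactly one $\Omega$ with $\int m_\Omega=\Phi$, and
\begin{equation}
P_{\max}(\Phi)=\int_{-\Omega}^{\Omega}\frac{m_\Omega(\omega)\,d\omega}{\omega^2+\frac14}.
\end{equation}
The function $m_\Omega$ is the only maximizer of $p_m(0)$ in $\cM(\Phi)$. Moreover,
\begin{align}
P_{\max}(\Phi)&=4\Phi-\frac{16\pi^2}{3}\Phi^3+O(\Phi^4)&&(\Phi\to0),\label{eq:weak}\\
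\ln\big(\tfrac12-P_{\max}(\Phi)\big)&=-2\pi^2\Phi+O(\ln\Phi)&&(\Phi\to\infty).\label{eq:strong}
\end{align}
\end{theorem}

For mixtures of coherent states the corresponding optimum is the familiar $4\Phi/(1+8\Phi)$, see Section \ref{sec:example}. The best non-classical light thus removes the leading saturation correction entirely. To bring the atom within $\epsilon$ of half excitation it needs a flux of order $\ln(1/\epsilon)$, where classical light needs order $1/\epsilon$.

Our methods come partly from the theory of integrable systems. The Bethe ansatz for atoms in a one-way field is due to Rupasov and Yudson \cite{RY}. The exchange relation of Section \ref{sec:cascade} and the construction of Section \ref{sec:bethe} are those of the quantum inverse scattering method \cite{Sklyanin,KBI}. The optimal state is an optical counterpart of the super Tonks--Girardeau gas \cite{Astra,Batch}. The closest antecedent of (\ref{eq:excl}) is the string-charge duality of Ilievski, Quinn, De Nardis and Brockmann \cite{IQDB}. In that language (\ref{eq:excl}) says that a density of holes is non-negative, and this suggested its form to us. However, the duality concerns periodic spin chains and rests on the string hypothesis. Here the inequality is needed for every input to an open system, and we use neither that hypothesis nor the completeness of Bethe states.

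The main new step is an extended system. We cascade two copies of the atom whose detunings are complex conjugates, and show that the result is equivalent to a physical pair of atoms. An entropy estimate shows that this pair cannot be kept inverted. When translated back to one atom, that statement becomes (\ref{eq:excl}).

Section \ref{sec:model} sets up the model and the cascade identities. Section \ref{sec:nec} proves part (i) of Theorem \ref{th:shape}. Section \ref{sec:suff} proves part (ii), and shows that the line shapes are also attained along individual quantum trajectories. Section \ref{sec:max} proves Theorem \ref{th:sat} and makes the comparison with laser light. Open questions are collected in Section \ref{sec:conc}.

\medskip\noindent\textbf{Notation.}
The atomic states are $\ket g$ and $\ket e$, and $n=\sigma_+\sigma_-$. The field space $\cF$ is the Bose Fock space over $L^2(\mathbb R)$, and $\cF_N$ is its $N$-photon subspace. Convolution is denoted by $*$. We use the kernels
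\[
a_y(\omega)=\frac1\pi\frac{y}{\omega^2+y^2},\qquad f=2\pi a_{1/2},\qquad s(\omega)=\frac1{2\cosh\pi\omega},
\]
and $a_0$ is the Dirac mass. Thus $p_m=f*m$, and (\ref{eq:excl}) reads $m+a_1*m\le1/2\pi$. The Fourier transforms of $a_y$ and $s$ are $e^{-y|k|}$ and $1/(2\cosh(k/2))$. Hence
\begin{equation}
a_y*a_{y'}=a_{y+y'},\qquad a_{1/2}=s+s*a_1,\qquad\textstyle\int s=\frac12 .
\label{eq:kernels}
\end{equation}
It follows that
\begin{equation}
a_y*m\le\frac1{4\pi}\qquad\text{for }m\in\cM(\Phi)\text{ and }y\ge\tfrac12 .
\label{eq:quarter}
\end{equation}

\section{The Open System Model}\label{sec:model}

\subsection{Input-Output Model with Complex Detuning}

For a finite dimensional system we consider the quantum stochastic differential equation \cite{HP,GC}
\begin{equation}
dU(t,t_0)=\{L\,dB^\dag(t)-L^\dag dB(t)-K\,dt\}U(t,t_0),\qquad U(t_0,t_0)=I,
\label{eq:qsde}
\end{equation}
and write $U(t)=U(t,0)$. The physical case is $K=\frac12L^\dag L+iH$ with $H$ Hermitean, and then $U$ is unitary. Any other matrix $K$ is a bounded perturbation of a physical one. The Dyson series shows that $U$ is then a bounded operator, entire in $K$. It is determined by its matrix elements between coherent states of the field,
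\begin{equation}
\bra\alpha U(t,t_0)\ket\beta=\langle\alpha|\beta\rangle\;\overleftarrow{\exp}\int_{t_0}^t\big(\alpha^*(r)L-\beta(r)L^\dag-K\big)\,dr .
\label{eq:symbol}
\end{equation}
This gives the \emph{intertwining rule}: if a system matrix $R$ commutes with $L$ and $L^\dag$, and $RK=\tilde KR$, then the corresponding solutions satisfy $RU=\tilde UR$.

For the atom, $L=\sigma_-$ and $K=\zeta n$, where the physical values of $\zeta$ are $\frac12+i\Delta$. We allow all complex $\zeta$, and a prime on a function of $\zeta$ denotes its derivative. The evolution conserves the sum of $n$ and the photon number. It is a contraction for $\re\zeta\ge\frac12$, since the perturbation $(\re\zeta-\frac12)n$ of a physical $K$ is then positive. We define four field operators by
\[
A=\bra gU\ket g,\qquad E=\bra gU\ket e,\qquad C=\bra eU\ket g,\qquad D=\bra eU\ket e .
\]
For physical $\zeta$, the first term of the Dyson series gives
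\begin{equation}
U'(T)=-U(T)M_T,\qquad M_T=\int_0^TU^\dag(t)\,n\,U(t)\,dt .
\label{eq:dwell}
\end{equation}
The operator $M_T$ is the time spent in the excited state, and $T\bar P(\Delta)=\av{M_T}$.

\subsection{Cascade Connections and the Exchange Relation}\label{sec:cascade}

Suppose that the field meets system 1 and then system 2. The product $U_2U_1$ again solves (\ref{eq:qsde}), with parameters given by the series product \cite{Gar93,Car93,GJ}:
\begin{equation}
L=L_1+L_2,\qquad K=K_1+K_2+L_2^\dag L_1 .
\label{eq:series}
\end{equation}
By analyticity this holds for arbitrary $K_1$ and $K_2$.

Take two atoms with parameters $\zeta_1=u$ and $\zeta_2=v$. The cascade matrix $K(u,v)$ is zero on $\ket{gg}$ and equals $u+v$ on $\ket{ee}$. On the remaining two vectors, in the order $\ket{eg},\ket{ge}$, it is
\begin{equation}
\begin{pmatrix}u&0\\1&v\end{pmatrix}.
\label{eq:K2}
\end{equation}
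Let $\Pi$ swap the atoms, and put $x=u-v$. The matrix $I-x\Pi$ commutes with $L$ and $L^\dag$, and direct multiplication gives $(I-x\Pi)K(u,v)=K(v,u)(I-x\Pi)$. On any time interval the intertwining rule therefore gives the exchange relation
\begin{equation}
(I-x\Pi)\,U_2(v)U_1(u)=U_2(u)U_1(v)\,(I-x\Pi).
\label{eq:rtt}
\end{equation}
Here the arguments are the values of $\zeta$. The atomic matrix elements of (\ref{eq:rtt}) include
\begin{align}
[A(u),A(v)]&=0,\qquad[E(u),E(v)]=0,\label{eq:comm}\\
xA(u)E(v)&=(x-1)E(v)A(u)+E(u)A(v),\label{eq:AE}\\
xD(u)E(v)&=(x+1)E(v)D(u)-E(u)D(v).\label{eq:DE}
\end{align}

Now take the interval $[0,T]$, and differentiate (\ref{eq:rtt}) in $u$ at a physical point $u=v=\zeta$. The result is $U_2U_1'-U_2'U_1=[\Pi,U_2U_1]$. By (\ref{eq:dwell}) and unitarity,
\begin{equation}
\|M_T^{(2)}U_1+U_1'\|\le2,
\label{eq:memory}
\end{equation}
where $M_T^{(2)}$ is the operator $M_T$ acting on atom 2 and the field. So $M_T^{(2)}$ is within distance $2$ of the operator $-U_1'U_1^\dag$, which does not act on atom 2. We conclude that \emph{two initial states with the same reduced state of the field give values of $\av{M_T}$ that differ by at most $4$.}

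\section{Arbitrary Input Fields}\label{sec:nec}

In this section we attach a frequency distribution to every input, and show that it obeys the exclusion rule in the long time limit.

\subsection{The Scattering Operator}

\begin{lemma}\label{lem:S}
For $\re\zeta>0$, the operators $A(t,t_0)$ converge strongly on $\cF_N$, as $t_0\to-\infty$ and $t\to\infty$, to an analytic commuting family $\cS(\zeta)$. This family is unitary for $\re\zeta=\frac12$. For $\re\zeta\ge\frac12$ it satisfies
\[
\|\cS(\zeta)\|\le1,\qquad\|\cS(\zeta)-I\|\le N/\re\zeta .
\]
The maps $\phi\mapsto U(t)(\ket g\otimes\phi)$ on $\cF_N$ are bounded uniformly in $t$, and locally uniformly in $\re\zeta>0$. If $\phi$ has no photons at negative times, then
\begin{equation}
U(t)(\ket g\otimes\phi)\to\ket g\otimes\cS(\zeta)\phi\qquad(t\to\infty).
\label{eq:conv}
\end{equation}
\end{lemma}

\emph{Proof.} Let $b(r)$ annihilate a photon at time $r$, so that $\int\|b(r)\phi\|^2dr=N\|\phi\|^2$ for $\phi\in\cF_N$. The first column of (\ref{eq:qsde}) reads $dA=dB^\dag C$ and $dC=-A\,dB-\zeta C\,dt$. For $\phi,\psi\in\cF_N$ this means
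\begin{align*}
C(t,t_0)\phi&=-\int_{t_0}^te^{-\zeta(t-r)}A(r,t_0)\,b(r)\phi\,dr,\\
\langle\psi,(A(t,t_0)-I)\phi\rangle&=\int_{t_0}^t\langle b(r)\psi,C(r,t_0)\phi\rangle\,dr .
\end{align*}
Put $\gamma=\re\zeta$, and let $c_N$ be the supremum over $t_0<t$ of the norm of $A(t,t_0)$ on $\cF_N$. Thus $c_0=1$. By Young's inequality the function $t\mapsto\|C(t,t_0)\phi\|$ has $L^2$ norm at most $c_{N-1}\sqrt N\|\phi\|/\gamma$. The second equation then gives
\begin{equation}
\|A(t,t_0)-I\|_{\cF_N}\le Nc_{N-1}/\gamma .
\label{eq:Abound}
\end{equation}
By induction every $c_N$ is finite, locally uniformly in $\zeta$.

The function $\|C(t,t_0)\phi\|$ is dominated by a convolution of two $L^2$ functions. It is therefore at most $c_{N-1}\sqrt{N/2\gamma}\,\|\phi\|$, and tends to zero as $t\to\infty$. Since it is square integrable, the second equation shows that $A(t,t_0)\phi$ converges as $t\to\infty$. If $\phi$ has no photons before $t_1$, then $A(t,t_0)\phi$ does not depend on $t_0\le t_1$. Such vectors are dense, so the strong limit exists and (\ref{eq:conv}) holds.

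Analyticity follows from the locally uniform bounds, and commutativity from (\ref{eq:comm}). For $\gamma\ge\frac12$ we have $c_N\le1$, and (\ref{eq:Abound}) gives the stated estimate.

For $\gamma=\frac12$ we have $\|A\phi\|^2+\|C\phi\|^2=\|\phi\|^2$, so $\cS$ is an isometry. Finally, expanding (\ref{eq:symbol}) gives
\[
\frac{\bra\alpha A(t,-t)\ket\beta}{\langle\alpha|\beta\rangle}=\sum_{k\ge0}(-1)^k\int_{-t<r_1<t_1<\dots<r_k<t_k<t}\ \prod_{j=1}^k\alpha^*(t_j)\beta(r_j)e^{-\zeta(t_j-r_j)}\,dr_j\,dt_j .
\]
Taking the adjoint has the same effect on this expression as reflecting time and conjugating $\zeta$. Hence $\cS(\zeta)^\dag=\Theta\cS(\zeta^*)\Theta$, where $\Theta$ is the unitary reflection $t\mapsto-t$ on $\cF$. For $\gamma=\frac12$ the adjoint is thus also an isometry, and $\cS$ is unitary. \done

\subsection{The Frequency Distribution of an Input}

We next continue the lifetime operator of Smith \cite{Smith} to complex detunings.

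\begin{lemma}\label{lem:nu}
The operator $\cS(\zeta)$ is invertible on $\cF_N$ for $0<\re\zeta<1$. Put $Q=-\cS^{-1}\cS'$. For each unit vector $\phi\in\cF_N$ there is a positive measure $\nu_\phi$ on $\mathbb R$, of mass at most $N$, with the following property. For all $\zeta=\frac12+i\Delta$ and $0\le y<\frac12$,
\begin{equation}
\langle\phi,\{Q(\zeta+y)+Q(\zeta-y)\}\phi\rangle=2\pi\big((a_{1/2-y}+a_{1/2+y})*\nu_\phi\big)(\Delta).
\label{eq:nu}
\end{equation}
For these $\zeta$ and $y$, the product $\cS(\zeta-y)\cS(\zeta+y)$ is unitary.
\end{lemma}

\emph{Proof.} The commuting unitaries $\cS(\frac12+i\Delta)$ generate a commutative $C^*$-algebra $\mathcal A$. It contains every $\cS(\zeta)$. Indeed, the image of $\cS(\zeta)$ in the Banach space quotient by $\mathcal A$ is analytic and vanishes on a line.

For a character $\chi$ of $\mathcal A$, put $F(z)=\chi(\cS(\frac12+z))$. By Lemma \ref{lem:S}, $F$ is analytic for $\re z>-\frac12$, has modulus one on the imaginary axis, and is bounded by one to the right of it. Also $|F(r)-1|\le N/r$ for $r>0$. The identity
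\begin{equation}
F(z)F(-z^*)^*=1
\label{eq:reflect}
\end{equation}
holds on the imaginary axis, and hence in the strip $|\re z|<\frac12$. So $F$ has no zeros in this strip. As $\chi$ is arbitrary, (\ref{eq:reflect}) proves the assertions about invertibility and unitarity.

An inner function of the right half plane that is analytic on the imaginary axis is a Blaschke product times a phase and a factor $e^{-\lambda z}$, with $\lambda\ge0$ \cite[Ch.~II]{Garnett}. Here $\lambda=0$, because $F(r)\to1$. Write the zeros as $y_j+i\omega_j$, where $y_j\ge\frac12$. Keeping any finite set of Blaschke factors, we find
\[
1-\frac Nr\le|F(r)|\le1-\frac{2\sum_jy_j}{r}+O(r^{-2})\qquad(r\to\infty).
\]
Thus $2\sum_jy_j\le N$. There are at most $N$ zeros, counted with multiplicity, and
\[
F(z)=\prod_j\frac{z-i\omega_j-y_j}{z-i\omega_j+y_j},\qquad
-\frac{F'(z)}{F(z)}=\sum_j\Big\{\frac1{y_j-z+i\omega_j}+\frac1{y_j+z-i\omega_j}\Big\}.
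\]
The sum of the values of $-F'/F$ at $z=i\Delta\pm y$ is $2\pi\sum_j(a_{y_j-y}+a_{y_j+y})(\Delta-\omega_j)$. By (\ref{eq:kernels}) this is the right side of (\ref{eq:nu}) for the measure
\[
\nu_\chi=\sum_ja_{y_j-1/2}(\,\cdot-\omega_j),
\]
whose mass is at most $N$.

The case $y=0$ shows that $(a_{1/2}*\nu_\chi)(\Delta)$ is continuous in $\chi$. The translates of $a_{1/2}$ span a dense subspace of $C_0(\mathbb R)$, since its Fourier transform has no zeros. So $\chi\mapsto\nu_\chi$ is weak-$*$ continuous. The state defined by $\phi$ on $\mathcal A$ is an average of characters, and we let $\nu_\phi$ be the same average of the measures $\nu_\chi$. \done

\medskip
Let the atom start in $\ket g$, and let $\phi$ have no photons at negative times. By Cauchy's formula, the convergence (\ref{eq:conv}) extends to derivatives in $\zeta$. Equations (\ref{eq:dwell}) and (\ref{eq:nu}) then give
\begin{equation}
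\int_0^\infty\mathbb P_e(t)\,dt=-\langle\cS\phi,\cS'\phi\rangle=\langle\phi,Q\phi\rangle=(f*\nu_\phi)(\Delta).
\label{eq:one}
\end{equation}

\subsection{The Extended System}

We now give (\ref{eq:nu}) a physical meaning for $0<y<\frac12$. The extended system is a pair of atoms that couple collectively to the field:
\begin{equation}
L=\sigma_-^{(1)}+\sigma_-^{(2)},\qquad H=(\Delta+\delta)n_1+(\Delta-\delta)n_2,\qquad\delta=\sqrt{\tfrac14-y^2}.
\label{eq:pair}
\end{equation}
We compare its matrix $K_{\rm pair}=\frac12L^\dag L+iH$ with the cascade matrix $K(\zeta+y,\zeta-y)$, where $\zeta=\frac12+i\Delta$. Both are zero on $\ket{gg}$ and equal $2\zeta$ on $\ket{ee}$. In the basis $\ket\pm=(\ket{eg}\pm\ket{ge})/\sqrt2$ their remaining blocks are, by (\ref{eq:K2}),
\[
K_{\rm pair}:\ \begin{pmatrix}\zeta+\frac12&i\delta\\ i\delta&\zeta-\frac12\end{pmatrix},\qquad
K(\zeta+y,\zeta-y):\ \begin{pmatrix}\zeta+\frac12&y+\frac12\\ y-\frac12&\zeta-\frac12\end{pmatrix}.
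\]
Let $R$ multiply $\ket-$ by $i\delta/(y-\frac12)$ and fix the three symmetric states. Since $(i\delta)^2=y^2-\frac14$, we have $K_{\rm pair}=RK(\zeta+y,\zeta-y)R^{-1}$. Both $L$ and $L^\dag$ annihilate $\ket-$, so $R$ commutes with them. The intertwining rule gives
\begin{equation}
U_{\rm pair}=R\,U_2(\zeta-y)U_1(\zeta+y)\,R^{-1}.
\end{equation}
The matrix $R$ does not depend on $\zeta$, and the identity continues to complex $\zeta$.

Let $\phi$ be as in (\ref{eq:one}). We apply Lemma \ref{lem:S} to each factor, using its uniform bound for the second one. For $\re\zeta>y$ this gives
\[
U_{\rm pair}(t)(\ket{gg}\otimes\phi)\to\ket{gg}\otimes\cS(\zeta-y)\cS(\zeta+y)\phi,
\]
together with convergence of the derivatives in $\zeta$. Equation (\ref{eq:dwell}) holds for the pair with $n_1+n_2$ in place of $n$. For physical $\zeta$ the product $\cS(\zeta-y)\cS(\zeta+y)$ is unitary, and its factors commute. Arguing as for (\ref{eq:one}), we obtain
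\begin{equation}
\int_0^\infty\av{n_1+n_2}_t\,dt=2\pi\big((a_{1/2-y}+a_{1/2+y})*\nu_\phi\big)(\Delta).
\label{eq:two}
\end{equation}

\subsection{Superpositions of Coherent States and an Entropy Estimate}

We need an upper bound for the left side of (\ref{eq:two}). The following auxiliary estimate is a conditional form of the entropy production bound of \cite{BN,DKSW}. We prove it with the master equations of \cite{GJNC} for superpositions of coherent states.

\begin{lemma}\label{lem:ent}
For the system (\ref{eq:pair}) and any initial state of system and field,
\[
\int_0^T\av{n_1+n_2}_t\,dt\le T+\ln4 .
\]
\end{lemma}

\emph{Proof.} The field at negative times plays no role, and the left side is the expectation of a bounded operator. It is therefore enough to treat a dense set of states. Choose finitely many continuous, compactly supported amplitudes $\alpha_j$ on $[0,\infty)$ whose restrictions to $(T,\infty)$ are distinct. Let $\ket{\alpha_j^t}$ be the coherent state of the field on $[t,\infty)$ with amplitude $\alpha_j$. For $t\le T$ these vectors are linearly independent, and we call their span $\mathcal V_t$. We take the initial state $\rho_0$ to be supported on $\mathbb C^4\otimes\mathcal V_0$ and strictly positive there. Such states are dense in trace norm.

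Let $\mathcal T_{t',t}$ be the channel that applies $U(t',t)$ and then discards the field in $[t,t']$. For a system operator $X$,
\begin{equation}
\mathcal T_{t',t}\big(X\otimes\ket{\alpha_j^t}\bra{\alpha_k^t}\big)=g_{kj}\,X^{jk}(t')\otimes\ket{\alpha_j^{t'}}\bra{\alpha_k^{t'}}.
\label{eq:channel}
\end{equation}
Here $g_{kj}$ is the overlap of the discarded parts of the two coherent states. The operator $X^{jk}$ starts from $X$ at time $t$ and solves \cite[Sec.~IV B]{GJNC}
\begin{equation}
\dot X^{jk}=LX^{jk}L^\dag-KX^{jk}-X^{jk}K^\dag+\alpha_j[X^{jk},L^\dag]+\alpha_k^*[L,X^{jk}].
\label{eq:cat}
\end{equation}

The state $\rho_t=\mathcal T_{t,0}\rho_0$ is supported on $\mathbb C^4\otimes\mathcal V_t$. Its field marginal $\rho^{\rm f}_t$ is the restriction of $\rho_0^{\rm f}$ to $[t,\infty)$. This marginal dominates a fixed positive multiple of $\sum_j\ket{\alpha_j^t}\bra{\alpha_j^t}$. It is therefore bounded below on $\mathcal V_t$ by a positive constant, uniformly for $t\le T$. Write $\mathsf D$ for relative entropy, and let
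\[
h(t)=-\mathsf D(\rho_t\,\|\,I\otimes\rho_t^{\rm f})
\]
be the entropy of the system conditional on the field that has yet to arrive. This function is continuous, and $|h(t)|\le\ln4$.

For $X=I$ the last two terms of (\ref{eq:cat}) vanish at the starting time. Hence $X^{jk}(t+\epsilon)=I-\epsilon[L^\dag,L]+o(\epsilon)$ for all $j$ and $k$. By (\ref{eq:channel}),
\[
\mathcal T_{t+\epsilon,t}(I\otimes\rho^{\rm f}_t)=(I-\epsilon[L^\dag,L])\otimes\rho^{\rm f}_{t+\epsilon}+o(\epsilon)
\]
on $\mathbb C^4\otimes\mathcal V_{t+\epsilon}$. The lower bound on $\rho^{\rm f}$ allows us to take logarithms with an error $o(\epsilon)$. Relative entropy does not increase under a channel \cite{Lindblad}, so
\[
-h(t)\ge\mathsf D\big(\rho_{t+\epsilon}\,\|\,\mathcal T_{t+\epsilon,t}(I\otimes\rho_t^{\rm f})\big)=-h(t+\epsilon)+\epsilon\av{[L^\dag,L]}_t+o(\epsilon).
\]
The lower right derivative of $h$ is thus at least the continuous function $\av{[L^\dag,L]}_t$. It follows that $\int_0^T\av{[L^\dag,L]}_t\,dt\le2\ln4$. Finally, $[L^\dag,L]=2(n_1+n_2-1)$. \done

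\subsection{The Exclusion Rule}

We now prove Theorem \ref{th:shape}(i). Consider an experiment of duration $T$ and finite flux. Replace the initial state of the atom by $\ket g$. By Section \ref{sec:cascade}, this changes $\av{M_T}$ by at most $4$. Replacing the field outside $[0,T]$ by the vacuum does not change $\av{M_T}$. Neither does removing the coherences between different photon numbers, since the evolution conserves excitations.

The input is now a mixture of unit vectors $\phi$, each of definite photon number and supported in $[0,T]$. Let $\nu$ be the corresponding mixture of the measures $\nu_\phi$. Its mass is at most $T$ times the flux.

After time $T$ the single atom decays freely, and this contributes at most $1$ to (\ref{eq:one}). Therefore
\begin{equation}
|T\bar P(\Delta)-(f*\nu)(\Delta)|\le5\qquad\text{for all }\Delta .
\label{eq:five}
\end{equation}

Let the same input drive the extended system. After time $T$ the pair obeys the vacuum master equation. The population of $\ket{ee}$ decays at rate $2$. On the subspace with one excitation, $K_{\rm pair}$ has the eigenvalues $\zeta\pm y$, and their real parts are positive. So the times after $T$ contribute at most a constant $c(y,\Delta)$ to (\ref{eq:two}), independently of $T$ and of the input. With Lemma \ref{lem:ent} we get
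\begin{equation}
2\pi\big((a_{1/2-y}+a_{1/2+y})*\nu\big)(\Delta)\le T+\ln4+c(y,\Delta).
\label{eq:finiteT}
\end{equation}

Along a subsequence of the given experiments, $\nu/T$ converges in the weak-$*$ topology of $C_0(\mathbb R)^*$ to a positive measure $m$ of mass at most $\Phi$. All the kernels above belong to $C_0(\mathbb R)$. Hence (\ref{eq:five}) gives $\bar P\to f*m$ pointwise, and (\ref{eq:finiteT}) gives
\[
(a_{1/2-y}+a_{1/2+y})*m\le\frac1{2\pi}\qquad(0<y<\tfrac12).
\]
Integrate this against a non-negative continuous function of compact support, and let $y\uparrow\frac12$. We obtain $m+a_1*m\le1/2\pi$ as measures. In particular $m$ has a density, and the density belongs to $\cM(\Phi)$. \done

\section{Fields in Bethe States}\label{sec:suff}

We turn to Theorem \ref{th:shape}(ii). In this section the field operators refer to the interval $[0,T]$. The implied constants depend only on $\Phi$.

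\subsection{Signal Generation by a Cascade of Atoms}\label{sec:bethe}

For distinct real numbers $\omega_1,\dots,\omega_N$, put $v_j=i\omega_j$ and
\begin{equation}
\Psi=E(v_N)\cdots E(v_1)\ket0 .
\label{eq:Psi}
\end{equation}
This is the field left behind by a cascade of $N$ atoms with parameters $v_j$, all of which start in $\ket e$ and end in $\ket g$. As with the signal generators of \cite{GJNC}, we use the cascade only to define the state.

The vector $\Psi$ is not zero. Let $L$ and $K$ be the parameters of this cascade. By (\ref{eq:series}) we have $\bra{g\dots g}K=0$. Equation (\ref{eq:symbol}) then shows that $\Psi$ has exactly $N$ photons, with amplitude
\[
\bra{g\dots g}Le^{-K(t_N-t_{N-1})}L\cdots Le^{-Kt_1}\ket{e\dots e}
\]
at times $0<t_1<\dots<t_N<T$. This function is continuous, and tends to $N!$ as $t_N\to0$.

On the vacuum, $A(\zeta)\ket0=\ket0$ and $D(\zeta)\ket0=e^{-\zeta T}\ket0$. We move $A$ and $D$ through the factors of (\ref{eq:Psi}) by means of (\ref{eq:AE}) and (\ref{eq:DE}). This is the algebraic Bethe ansatz \cite{KBI}, and it gives
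\[
\{A(\zeta)+D(\zeta)\}\Psi=\tau(\zeta)\Psi+\sum_j\frac{r_j}{\zeta-v_j}\,E(\zeta)\prod_{l\ne j}E(v_l)\ket0 .
\]
Here $\tau=\tau_1+\tau_2$, and
\begin{gather*}
\tau_1(\zeta)=\prod_j\frac{\zeta-v_j-1}{\zeta-v_j},\qquad
\tau_2(\zeta)=e^{-\zeta T}\prod_j\frac{\zeta-v_j+1}{\zeta-v_j},\\
r_j=\prod_{l\ne j}\frac{v_j-v_l-1}{v_j-v_l}-e^{-v_jT}\prod_{l\ne j}\frac{v_j-v_l+1}{v_j-v_l}.
\end{gather*}
To read off $r_j$, use (\ref{eq:comm}) to place $E(v_j)$ leftmost, so that arguments are exchanged at the first step only.

Put $\theta(\omega)=2\arctan\omega$. Since $(i\omega+1)/(i\omega-1)=-e^{i\theta(\omega)}$, all the $r_j$ vanish provided that
\begin{equation}
T\omega_j-\sum_{l=1}^N\theta(\omega_j-\omega_l)=J_j,\qquad J_j\in\pi(N-1)+2\pi\mathbb Z .
\label{eq:BE}
\end{equation}
These are the Bethe equations. Assume that they hold, and normalize $\Psi$. Then $(A+D)\Psi=\tau\Psi$ and $(A+D)'\Psi=\tau'\Psi$.

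The partial trace of (\ref{eq:memory}) over atom 1 is a sum of two diagonal blocks, so $\|M_T(A+D)+(A+D)'\|\le4$. For every unit vector $\eta$ of the atom and every physical $\zeta$, we therefore have
\begin{equation}
\|(\tau M_T+\tau')\,\eta\otimes\Psi\|\le4 .
\label{eq:eig}
\end{equation}

\subsection{Solution of the Bethe Equations}

\begin{lemma}\label{lem:roots}
Let $m\in\cM(\Phi)$ and $N=\lfloor T\int m\rfloor$. If $T$ is large enough, depending only on $\Phi$, then (\ref{eq:BE}) has a solution in distinct real numbers such that
\begin{equation}
\Big|\sum_j\varphi(\omega_j)-T\int\varphi\,m\Big|\le\|\varphi\|_\infty+\|\varphi'\|_1+21\pi\Phi\|\varphi'\|_\infty
\label{eq:quad}
\end{equation}
for every $C^1$ function $\varphi$ for which the right side is finite.
\end{lemma}

\emph{Proof.} Choose $x_1<\dots<x_N$ with $T\int_{-\infty}^{x_j}m=j-\frac12$. The number of these points below $x$ differs from $T\int_{-\infty}^xm$ by at most $1$. Integration by parts gives
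\begin{equation}
\Big|\sum_j\varphi(x_j)-T\int\varphi\,m\Big|\le\|\varphi\|_\infty+\|\varphi'\|_1 .
\label{eq:quad0}
\end{equation}
This settles the case $N=0$, so let $N\ge1$.

Put $Z(\omega)=\omega-(\theta*m)(\omega)$. Since $\theta'=2\pi a_1$, the exclusion rule says that $Z'\ge2\pi m$. Consecutive numbers $TZ(x_j)$ are therefore at least $2\pi$ apart. Let $J_j$ be the largest element of $\pi(N-1)+2\pi\mathbb Z$ that does not exceed $TZ(x_j)$. The $J_j$ are distinct.

Define $W:\mathbb R^N\to\mathbb R^N$ by
\[
W_j(\boldsymbol\omega)=T\omega_j-\sum_l\theta(\omega_j-\omega_l)-J_j .
\]
By (\ref{eq:quad0}), $|W_j(\mathbf x)|\le2\pi+\|\theta\|_\infty+\|\theta'\|_1=5\pi$. We find a zero of $W$ by a local version of the convexity argument of Yang and Yang \cite{YY}. The Jacobian of $W$ is the symmetric matrix
\[
\delta_{jk}\Big(T-\sum_l\theta'(\omega_j-\omega_l)\Big)+\theta'(\omega_j-\omega_k).
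\]
Its second term is positive semidefinite, because $\theta'$ has a positive Fourier transform.

Consider the ball $\|\boldsymbol\omega-\mathbf x\|_2\le\ell$, where $\ell=21\pi\sqrt N/T$. In this ball $\|\boldsymbol\omega-\mathbf x\|_1\le21\pi\Phi$, so (\ref{eq:quad}) holds at each of its points. Together with (\ref{eq:quarter}), this gives $\sum_l\theta'(\omega_j-\omega_l)\le T/2+O(1)$. For large $T$ the Jacobian is thus at least $T/4$ throughout the ball. On the boundary sphere,
\[
\langle W(\boldsymbol\omega),\boldsymbol\omega-\mathbf x\rangle\ge\tfrac14T\ell^2-5\pi\sqrt N\,\ell>0 .
\]
The field $W$ is a gradient, and the last inequality forces its potential to attain its minimum over the ball at an interior point. There $W=0$. If two coordinates of this point were equal, the corresponding $J_j$ would be equal. So the coordinates are distinct. \done

\subsection{Excitation of the Atom}

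Take $\Psi$ with the frequencies of Lemma \ref{lem:roots}, and let $\zeta=\frac12+i\Delta$. Then $|\tau_1|=1$, and (\ref{eq:quad}) gives
\[
-\frac{\tau_1'}{\tau_1}=\sum_jf(\Delta-\omega_j)=Tp_m(\Delta)+O(1),
\]
uniformly in $\Delta$. For the second term we have $\ln|\tau_2|=-T/2+\sum_j\varphi(\Delta-\omega_j)$, where
\[
\varphi(\omega)=\frac12\ln\frac{\omega^2+\frac94}{\omega^2+\frac14}=\pi\int_{1/2}^{3/2}a_y(\omega)\,dy .
\]
By (\ref{eq:quarter}), $\varphi*m\le\frac14$. Hence $\tau_2=O(e^{-T/4})$. Also $|\tau_2'|\le(T+2N)|\tau_2|$. For large $T$ it follows that $|\tau|\ge\frac12$ and $-\tau'/\tau=Tp_m(\Delta)+O(1)$. Equation (\ref{eq:eig}) becomes
\begin{equation}
\|\{M_T-Tp_m(\Delta)\}\,\eta\otimes\Psi\|\le c
\label{eq:sharp}
\end{equation}
for all $\Delta$ and all unit vectors $\eta$. Taking expectations proves Theorem \ref{th:shape}(ii). Mixed initial states of the atom follow by linearity. \done

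\subsection{Quantum Trajectories}

The pulses can be joined into a single beam. Divide the positive time axis into consecutive intervals of lengths $1,2,3,\dots$. In the interval of length $k$ put the state just constructed for $T=k$, or the vacuum if $k<T_0$. Take the product of these states. The long time flux of this beam is $\int m$.

Suppose that the output is monitored by homodyne detection or by photon counting, without feedback. As in \cite{GJNC}, let $\mathbb P_e^c(t)=\pi_t(n)$ be the population conditioned on the record.

\begin{corollary}
For this beam, for every $\Delta$ and every initial state of the atom,
\[
\frac1t\int_0^t\mathbb P_e(r)\,dr=p_m(\Delta)+O(t^{-1/2}),\qquad
\frac1t\int_0^t\mathbb P^c_e(r)\,dr\to p_m(\Delta)\quad\text{almost surely.}
\]
\end{corollary}

\emph{Proof.} Let $X_k$ be the integral of $\mathbb P_e^c$ over the $k$th interval, and let $\hat X_k$ be its expectation given the earlier record. Conditionally on that record, the $k$th pulse is in its original state and is uncorrelated with the atom. Since (\ref{eq:sharp}) holds for every state of the atom, $\hat X_k=kp_m(\Delta)+O(1)$.

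The interval $[0,t]$ contains $O(\sqrt t)$ complete pulses and a remainder of length $O(\sqrt t)$. Taking expectations gives the first assertion. The martingale differences $X_k-\hat X_k$ are bounded by $k$, so $\sum_k(X_k-\hat X_k)/k^2$ converges almost surely. Kronecker's lemma gives the second assertion. \done

\section{Maximal Absorption}\label{sec:max}

By Theorem \ref{th:shape}, $P_{\max}(\Phi)$ is the supremum of $\int fm$ over $m\in\cM(\Phi)$. The optimization over quantum states has become a linear program, which we now solve.

\subsection{The Optimal Frequency Distribution}

The integral operator $\mathcal K$ in (\ref{eq:love}) preserves positivity, and its norm on $L^\infty[-\Omega,\Omega]$ is $(2/\pi)\arctan\Omega<1$. So (\ref{eq:love}) has the unique solution
\[
m_\Omega=(1-\mathcal K^2)^{-1}(1-\mathcal K)\frac1{2\pi}.
\]
This is positive on $[-\Omega,\Omega]$, and is then at most $1/2\pi$ by (\ref{eq:love}). Consequently $a_1*m_\Omega\le1/2\pi$, and $m_\Omega$ obeys the exclusion rule outside the interval as well.

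The mass $\Phi(\Omega)=\int m_\Omega$ is continuous in $\Omega$, as one sees by rescaling to $[-1,1]$. Integrating (\ref{eq:love}) gives $\Omega/2\pi\le\Phi(\Omega)\le\Omega/\pi$. Every flux $\Phi>0$ is therefore of the form $\Phi(\Omega)$.

To prove optimality we solve the dual program. The solution is the zero temperature dressed energy familiar from the Heisenberg chain \cite{Takahashi}. Put $r=s*a_{1/2}$. By (\ref{eq:kernels}), $\int r=\frac12$ and $r+a_1*r=a_1$. For $0\le\mu\le4$, consider the equation
\begin{equation}
\varepsilon=\frac\mu2-2\pi s+r*\varepsilon_+ ,
\label{eq:dressed}
\end{equation}
where $\varepsilon=\varepsilon_+-\varepsilon_-$ is the decomposition into positive and negative parts. The right side is a contraction, with constant $\frac12$, on the bounded continuous functions. So there is a unique solution $\varepsilon_\mu$, and it depends continuously on $\mu$.

The convolution of two non-negative even functions that are non-increasing in $|\omega|$ has the same properties. One checks this for indicators of symmetric intervals, and then superposes. Thus $r$ is such a function, and the right side of (\ref{eq:dressed}) preserves the class of bounded even functions that are non-decreasing in $|\omega|$. Since $s$ is strictly decreasing in $|\omega|$, the solution $\varepsilon_\mu$ is even and strictly increasing in $|\omega|$.

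Substitution shows that $\varepsilon_0=-2\pi s$ and $\varepsilon_4=4-f$. Given $\Omega>0$, we have $\varepsilon_0(\Omega)<0<\varepsilon_4(\Omega)$. We may therefore choose $\mu\in(0,4)$ with $\varepsilon_\mu(\Omega)=0$. For this choice, $\varepsilon_-$ is positive exactly on $|\omega|<\Omega$, and $\varepsilon_+$ is positive exactly on $|\omega|>\Omega$.

Add to (\ref{eq:dressed}) its convolution with $a_1$. After rearranging, we find
\[
f=\mu+\varepsilon_-+a_1*\varepsilon_--\varepsilon_+ .
\]
For every $m\in\cM(\Phi(\Omega))$ it follows that
\begin{equation}
\int fm=\mu\int m+\int\varepsilon_-(m+a_1*m)-\int\varepsilon_+m\ \le\ \mu\,\Phi(\Omega)+\frac1{2\pi}\int\varepsilon_- .
\end{equation}
Equality holds for $m_\Omega$. Conversely, equality forces $m$ to vanish outside $[-\Omega,\Omega]$ and to satisfy (\ref{eq:love}) inside. So $m_\Omega$ is the unique maximizer. Different values of $\Omega$ give different supports, and hence cannot give the same flux. This proves the first part of Theorem \ref{th:sat}.

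\subsection{Weak and Strong Fields}

As $\Omega\to0$, equation (\ref{eq:love}) shows that $m_\Omega=1/2\pi+O(\Omega)$ on its support, and that it varies there by $O(\Omega^3)$. Thus $\Omega=\pi\Phi+O(\Phi^2)$. Since $f(\omega)=4-16\omega^2+O(\omega^4)$,
\[
P_{\max}=4\Phi\big(1-\tfrac43\Omega^2+O(\Omega^4)\big).
\]
This is (\ref{eq:weak}).

For strong fields, put $q=1/2\pi-m_\Omega-a_1*m_\Omega$. By (\ref{eq:kernels}),
\[
\tfrac12-P_{\max}=2\pi\int s\,q .
\]
The function $q$ vanishes on $[-\Omega,\Omega]$. Elsewhere it lies between $1/4\pi$ and $1/2\pi$, by (\ref{eq:quarter}). Integrating $s$, we obtain for every $\Omega$
\begin{equation}
\frac1\pi\arctan e^{-\pi\Omega}\le\frac12-P_{\max}\le\frac2\pi\arctan e^{-\pi\Omega}.
\label{eq:gap}
\end{equation}
Next we integrate $m_\Omega+a_1*m_\Omega$ over the line and use $m_\Omega\le1/2\pi$. This gives
\[
0\le2\Phi-\frac\Omega\pi=\int_{|\omega|>\Omega}a_1*m_\Omega\le\frac1{\pi^2}\int_0^{2\Omega}\operatorname{arccot}x\,dx=O(\ln(2+\Omega)).
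\]
Hence $\Omega=2\pi\Phi+O(\ln\Phi)$ as $\Phi\to\infty$, and (\ref{eq:gap}) gives (\ref{eq:strong}). The proof of Theorem \ref{th:sat} is complete. \done

\subsection{Illustrative Example: Comparison with Laser Light}\label{sec:example}

Let the input be a coherent state of amplitude $\alpha(t)$, and let $\rho$ be the state of the atom. The Bloch equations give
\[
\frac{d\mathbb P_e}{dt}=-\mathbb P_e-2\re\big(\alpha^*\av{\sigma_-}\big),\qquad
\frac{d}{dt}\tr\rho^2=2\big(\mathbb P_e-2\mathbb P_e^2-|\av{\sigma_-}|^2\big).
\]
Average these equations over a long time and over any mixture of coherent states with flux at most $\Phi$. Let $p$ be a limiting mean population. By the second equation and Jensen's inequality, the mean of $|\av{\sigma_-}|^2$ is asymptotically at most $p-2p^2$. The first equation and the Cauchy--Schwarz inequality then give $p^2\le4\Phi(p-2p^2)$. That is,
\begin{equation}
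p\le\frac{4\Phi}{1+8\Phi}.
\label{eq:classical}
\end{equation}

A laser of constant amplitude attains (\ref{eq:classical}) on resonance. Its line shape is $\Phi/(\Delta^2+Y^2)$, where $Y=\sqrt{1/4+2\Phi}$. This has the form (\ref{eq:pm}) with $m=(\Phi/2Y)\,a_{Y-1/2}$. At the laser frequency,
\[
(m+a_1*m)(0)=\frac{\Phi}{2\pi Y}\Big(\frac1{Y-\frac12}+\frac1{Y+\frac12}\Big)=\frac1{2\pi}.
\]
So a laser of any power meets the exclusion rule with equality at a single frequency, whereas the optimal field does so on a whole band. Since the maximizer is unique, $P_{\max}(\Phi)$ strictly exceeds (\ref{eq:classical}) for every $\Phi>0$.

The size of the gain can be seen without solving (\ref{eq:love}). Take $m=1/3\pi$ on $[-1,1]$ and zero elsewhere. Then $a_1*m\le1/6\pi$, so the exclusion rule holds. The flux is $2/3\pi\approx0.21$, and the mean population on resonance is
\[
p_m(0)=\frac{4}{3\pi}\arctan2\approx0.47 .
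\]
The best classical field of the same flux gives about $0.31$. To reach the same population it needs a flux of about $1.95$, which is more than nine times as large.

\section{Conclusion}\label{sec:conc}

For a two level atom in one lossless Markovian channel, the long time mean excitation by light of finite flux is governed by a single linear inequality. This settles the maximal absorption problem suggested in \cite{GJNC} for sustained excitation, with no restriction on the quantum state of the input. Other objectives that are linear in the line shape reduce in the same way to linear programs over $\cM(\Phi)$. An example is to excite the atom strongly at one detuning and weakly at another.

Several questions remain open. Suppose that only a fraction $\beta$ of the decay goes into the driven channel, and that the other channels are in the vacuum. The atom then couples to one combination of the channels, which carries flux $\beta\Phi$. So $P_{\max}(\beta\Phi)$ is still an upper bound, but we have not determined the optimum. The generator of Section \ref{sec:bethe} grows with the number of photons, and it would be useful to know how closely a small time-independent source can approach the saturation law. Finally, the thermodynamic Bethe ansatz suggests that several collectively coupled atoms obey a hierarchy of exclusion rules, and that their optimal input is a sea of photon bound states. We have not proved this.

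\end{document}
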